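# Detection boundaries for arbitrary classes of two-component Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ observations in $\mathbb R^d$, we test the standard Gaussian density $\phi_d$ against the mixtures $(1-\varepsilon)\phi_d+\varepsilon\phi_d(\cdot-\mu)$, where the unknown pair $(\varepsilon,\mu)$ ranges over an arbitrary class. We assume only the necessary condition that $n\varepsilon\to\infty$ uniformly over the class. We characterize the classes that can be detected with vanishing errors, up to multiplying $\mu$ by a factor arbitrarily close to 1. The criterion is expressed through tests on a Gaussian mean. It gives explicit boundaries for the $l_2$ and $l_\infty$ norms, in the dense and sparse regimes, attained without knowing $\varepsilon$. For every class with $\|\mu\|\le M$, we also show that no test can asymptotically improve on the empirical mean by more than a factor $(e^{M^2}-1)/M^2$ in sample size. This factor is optimal.

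## 1. Introduction

We observe independent vectors $X_1,\dots,X_n$ of $\mathbb R^d$ with common density $f$. Given a nonempty class $\mathcal A\subset\,]0,1[\times\mathbb R^d$, we test
$$H_0: f=\phi_d\quad\text{against}\quad H_1: f=(1-\varepsilon)\phi_d+\varepsilon\phi_d(\cdot-\mu)\ \text{ for some }(\varepsilon,\mu)\in\mathcal A .$$
The minimax risk is
$$\mathcal R_n(\mathcal A)=\inf_\Psi\Big\{\mathbb E_0\Psi+\sup_{(\varepsilon,\mu)\in\mathcal A}\mathbb E_{(\varepsilon,\mu)}(1-\Psi)\Big\},$$
where $\Psi$ ranges over all tests. A sequence of classes is *detectable* if its risk tends to 0. With probability $(1-\varepsilon)^n$ no observation is shifted, so detectability requires that $n_0:=\inf_{\mathcal A}n\varepsilon$ tend to infinity.

For $d=1$, the detection boundary is due to Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) and Kotekal (2021) treat more general sparse mixtures. Laurent, Marteau and Maugis-Rabusseau (2015), henceforth LMM, study the effect of the dimension. For shifts bounded by $M$, they find the separation rates $d^{1/4}/\sqrt n$ for $\varepsilon\|\mu\|$ and, up to an iterated logarithm, $\sqrt{\ln(d)/n}$ for $\varepsilon\|\mu\|_\infty$. They ask about the sparse regime and about a procedure that suits all regimes.

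Other multidimensional results concern sparse shifts. Verzelen and Arias-Castro (2017) consider fixed proportions. For the related submatrix problem, Butucea and Ingster (2013) obtain sharp constants for balanced shapes, and Knight and Chhor (2026) obtain rates for all shapes. Abdalla, Paouris and Vershynin (2026) consider arbitrary sets of directions, but for a shift of the whole sample. Their bounds match up to constants under regularity conditions.

We treat every class $\mathcal A$, with the exact constant. Let $K(\varepsilon,r)$ be the Kullback–Leibler divergence of $(1-\varepsilon)\phi_1+\varepsilon\phi_1(\cdot-r)$ with respect to $\phi_1$. For $x\ge0$ and $0<\varepsilon\le1$, define the *effective sample size*
$$N_\varepsilon(x)=\inf_{r>0}\frac{2\,(x+nK(\varepsilon,r))}{r^2}.$$
At $x=0$ it equals $n\varepsilon^2$, which is the information carried by the empirical mean. It never exceeds $n\varepsilon$, the expected number of shifted observations.

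Let $\xi$ be standard Gaussian. The *index* $\mathcal I(\mathcal A)$ is the largest integer $x\ge0$ for which there are tests $\psi_j$ on $\mathbb R^d$, indexed by the integers $j\ge x$, such that:

- $\mathbb E\psi_j(\xi)\le e^{-j}$ for every $j\ge x$;
- for every $(\varepsilon,\mu)\in\mathcal A$, some $j\ge x$ satisfies $\mathbb E\psi_j\big(\sqrt{N_\varepsilon(j)}\,\mu+\xi\big)\ge1/2$.

Apart from the scalar function $K$, this definition involves no mixture. Write $c\mathcal A=\{(\varepsilon,c\mu):(\varepsilon,\mu)\in\mathcal A\}$ and $\gamma(M)=(e^{M^2}-1)/M^2$. The next theorem summarizes our results.

**Theorem 1.** *Let $(\mathcal A_n)$ be classes in arbitrary dimensions $d_n$, with $n_0\to\infty$, and fix $c\in\,]1,2]$.*

1. *If $\mathcal I(\mathcal A_n)\to\infty$, then $(c\mathcal A_n)$ is detectable. If $(\mathcal A_n)$ is detectable, then $\mathcal I(c\mathcal A_n)\to\infty$.*
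2. *Fix $M>0$ and $\gamma>\gamma(M)$. If $(\mathcal A_n)$ is detectable and all its shifts satisfy $\|\mu\|\le M$, then it is detectable from the empirical mean of $\lfloor\gamma n\rfloor$ observations alone. This statement is false for every $\gamma<\gamma(M)$.*

Thus a contaminated sample is worth $N_\varepsilon(j)$ fully shifted observations tested at level $e^{-j}$, with $j$ chosen for each alternative.

Section 2 contains the lower bounds and Section 3 the upper bounds. They are non-asymptotic and, with Corollary 1, imply Theorem 1. After a discussion in Section 4, they are proved in Sections 5 and 6. Appendix A collects properties of Gaussian likelihood ratios. Appendix B contains the main tool, a dimension-free inequality for rank-one signals.

Tests may be randomized, so they take values in $[0,1]$. The norm $\|\cdot\|$ is Euclidean. Throughout, $c\in\,]1,2]$ is fixed, and $C$ denotes large constants that depend **only on $c$**.

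## 2. Lower bounds

### 2.1. Lower bound for an arbitrary class

**Theorem 2.** *Every test $\Psi$ of level $\alpha$ satisfies*
$$\inf_{(\varepsilon,\mu)\in\mathcal A}\mathbb E_{(\varepsilon,\mu)}\Psi\le C\big(\alpha e^{\mathcal I(c\mathcal A)}\big)^{1/C}+C/n_0 .$$
*In particular, if $n_0\ge C$, then $\mathcal R_n(\mathcal A)\ge e^{-\mathcal I(c\mathcal A)}/C$.*

LMM bound the second moment of a likelihood ratio. To reach the exact constant, we use a moment of order close to 1 instead.

### 2.2. Lower bound for bounded shifts

Let $\bar{\mathcal R}_{n'}(\mathcal A)$ be the minimax risk among tests that use only the empirical mean of $n'$ observations.

**Theorem 3.** *Suppose that $n_0\ge C$, and that every $(\varepsilon,\mu)\in\mathcal A$ satisfies $\|\mu\|\le M$ and $n'\varepsilon^2M^2\ge2nK(\varepsilon,cM)$. Then*
$$\bar{\mathcal R}_{n'}(\mathcal A)\le C\,\mathcal R_n(\mathcal A)^{1/C}+C/n_0 .$$
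*The condition on $n'$ holds whenever $n'\ge n(e^{c^2M^2}-1)/M^2$.*

This limits what order statistics, projections or any other procedure can gain over the empirical mean, whatever the geometry of the class.

### 2.3. Lower bound for the $l_2$ and $l_\infty$ norms

Split the coordinates into $m$ blocks of size $s$, so that $d=ms$. Let $\|\mu\|_{(s)}$ be the largest Euclidean norm of a block. This is $\|\mu\|$ when $s=d$ and $\|\mu\|_\infty$ when $s=1$. Define
$$\Gamma_\varepsilon(r)=\sup_{0\le z<1}\Big\{nK(\varepsilon,r\sqrt z)+\frac s2\big(z+\ln(1-z)\big)\Big\}-\ln m .$$

**Theorem 4.** *Fix $r>0$ and $\varepsilon$ with $n\varepsilon\ge C$. The class $\{(\varepsilon,\mu):\|\mu\|_{(s)}=r\}$ has risk at least $e^{-\max(\Gamma_\varepsilon(cr),0)}/C$.*

## 3. Upper bounds

### 3.1. A testing procedure for an arbitrary class

For a finite class, we choose the prior that minimizes a moment of the likelihood ratio. We average a power of this ratio over added Gaussian noise and reject when the average is large. General classes follow by compactness.

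**Theorem 5.** *For every class, $\mathcal R_n(c\mathcal A)\le Ce^{-\mathcal I(\mathcal A)/C}+C/n_0$.*

### 3.2. Upper bound for the $l_2$ and $l_\infty$ norms

**Theorem 6.** *Let $x\ge0$ and $0<n_0<n$. The class of all pairs with $n\varepsilon\ge n_0$ and $\Gamma_\varepsilon(\|\mu\|_{(s)}/c)\ge x$ has risk at most $Ce^{-x/C}+C/n_0$.*

Theorem 4 holds for known $\varepsilon$, whereas Theorem 6 uses one test for all $\varepsilon$. Adaptation therefore does not move the boundary.

For the $l_\infty$ norm,
$$nK(\varepsilon,r/c)-\ln d-C\le\Gamma_\varepsilon(r)\le nK(\varepsilon,r)-\ln d .\tag{1}$$
As $d\to\infty$, the boundary is thus $nK(\varepsilon,\|\mu\|_\infty)=\ln d$.

For the $l_2$ norm and bounded $r$, the condition $\Gamma_\varepsilon(r)\to\infty$ reduces to $\varepsilon r\gg d^{1/4}/\sqrt n$, the rate of LMM. The formula for $\Gamma_\varepsilon$ extends this condition to unbounded shifts.

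**Corollary 1.** *Let $M>0$ and $0<\gamma<\gamma(M)$. There are classes $\mathcal A_n$ with $\|\mu\|=M$ such that $\mathcal R_n(\mathcal A_n)\to0$ and $\liminf\bar{\mathcal R}_{\lfloor\gamma n\rfloor}(\mathcal A_n)>0$.*

## 4. Discussion

The mixture enters the boundary only through $N_\varepsilon$, and the geometry only through Gaussian mean testing. The boundary is explicit whenever the latter problem is understood at small levels.

The variational expression in Lemma 5 has the form of the replica-symmetric formula for rank-one matrices. That formula was predicted by Lesieur, Krzakala and Zdeborová (2015) and proved by Miolane (2017) for product priors in proportional dimensions, with an error $o(n)$. El Alaoui and Jordan (2018) proved contiguity in part of the region where it vanishes. Here we need arbitrary priors and a bounded error, which we obtain by averaging an interpolation in the style of Guerra (2003) against a suitable weight. Convexity in the signal-to-noise ratios is also central in Chen, Mourrat and Xia (2022). Reverse hypercontractivity was applied to testing by Liu, van Handel and Verdú (2020) and by Nagda and Wein (2026).

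Two questions remain. The constant $C$ diverges as $c\to1$, so we do not obtain the exact power at a fixed level on the boundary. We also make no claim that the tests can be computed efficiently.

## 5. Proof of Theorems 2, 3 and 4

Set $p=c^{1/9}$ and $q=p/(p-1)$. A *signal* is a bounded random vector or matrix $\theta$, independent of a standard Gaussian $\xi$ of the same shape. Let $L[\theta]$ be the likelihood ratio of $\theta+\xi$ with respect to $\xi$. With norms taken under the law of $\xi$, put
$$T(\theta)=\|L[\theta]\|_p\ge1,\qquad D(\theta)=q\ln T(\theta).$$
Thus $D$ is the Rényi divergence of order $p$. For a test $\psi$ of level $\alpha$ and an event $\Omega$, Hölder's inequality and positivity give
$$\mathbb E\psi(\theta+\xi)\le\alpha^{1/q}T(\theta),\qquad \mathbb P(\Omega)\,T(\theta\mid\Omega)\le T(\theta).\tag{2}$$
By Lemma 2, the map $a\mapsto D(\sqrt a\,\theta)$ is nondecreasing and convex, and it vanishes at 0.

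Write $\vartheta'\prec\vartheta$ if $\vartheta'$ lies in the convex hull of $0$ and the row permutations of $\vartheta$. A vector of $\mathbb R^d$ counts as a single row. Lemma 3 compares signals ordered in this way and defines their *dual functions*.

Put $U_\varepsilon(b)=nK(\varepsilon,\sqrt b)$ and $V_\varepsilon(a)=\sup_{b\ge0}\{ab/2-U_\varepsilon(b)\}$. For $y\ge0$,
$$V_\varepsilon(a)\le y\iff a\le N_\varepsilon(y).\tag{3}$$

**The number of shifted rows.** Under $H_1$, the data matrix is $u\mu^\top+\xi$, where $u$ has i.i.d. Bernoulli$(\varepsilon)$ entries with sum $S$. By Chebyshev's inequality, the event $\Omega_0=\{n\varepsilon/p\le S\le pn\varepsilon\}$ has probability at least $1-q^2/n_0$. We may assume $n_0\ge C$, since the remaining claims are otherwise trivial.

Let $i$ be the integer with $p^{i+1}\le n\varepsilon<p^{i+2}$. Set $k^-(\varepsilon)=\lceil p^i\rceil$ and $k^+(\varepsilon)=\min(n,\lfloor p^{i+3}\rfloor)$. Then $k^-\le n\varepsilon\le k^+\le p^3k^-$, and $k^-\le S\le k^+$ on $\Omega_0$.

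Let $u_k$ be uniform among binary vectors with $k$ ones. The indicator of a set of size $k'\ge k$ is $k'/k$ times the average of the indicators of its $k$-subsets. Hence, on $\Omega_0$,
$$u\mu^\top\prec p^3u_{k^-}\mu^\top,\qquad u_{k^+}\mu^\top\prec p^3u\mu^\top.\tag{4}$$
Write $A_k=k^2/n$. Each interval $[y,2y]$ contains at most $C$ values of $k^\pm$. The numbers $\delta_k=C\min(A_k,1/A_k)^{1/C}$ of Lemma 7 therefore have sum at most $C$ over these values.

**Reduction to finite classes.** The set of tests is weak-* compact, and the power at each alternative is continuous. So the risk of a class is the supremum of the risks of its finite subclasses.

Likewise, if all finite subclasses have index at least $x$, so does the class. Indeed, by Cauchy–Schwarz, a given pair can only use values of $j$ with $e^j\le4e^{n\|\mu\|^2}$. Each pair thus imposes a closed condition on $(\psi_j)_j$, and Tychonoff's theorem applies.

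### 5.1. A Bayesian lower bound

**Proposition 1.** *Let $(\varepsilon,\mu)$ be a random element of $\mathcal A$, with $\mu$ bounded and $\varepsilon$ taking finitely many values. Suppose that, for all $y\ge0$ and all values $\varepsilon_0$ of $\varepsilon$,*
$$D\big(p^7\sqrt{N_{\varepsilon_0}(y)}\,\mu\,\mathbf 1_{\varepsilon\ge\varepsilon_0}\big)\le y+B,\qquad D\big(p^7\sqrt n\,\varepsilon\mu\big)\le B.\tag{5}$$
*Then every test of level $\alpha$ has average power at most $C(\alpha e^B)^{1/q}+q^2/n_0$. Consequently, $\mathcal R_n(\mathcal A)\ge e^{-B}/C$.*

*Proof.* Condition on $k^-(\varepsilon)=k$. Let $\omega_k>0$ be the probability of this event, and let $\varepsilon_k$ be the smallest value of $\varepsilon$ on it. By (2), (3) and (5),
$$F(a):=D(p^7\sqrt a\,\mu\mid k)\le V_{\varepsilon_k}(a)+B+q\ln(1/\omega_k).$$
Lemma 6 gives $D(\sqrt b\,u_k)\le U_{\varepsilon_k}(p^4b)+C$. In Lemma 5, applied to $(u_k,p^7\mu)$, we therefore have $\Lambda(p^{-4})\le B+q\ln(1/\omega_k)+C$. Its upper bound at $t=p^{-6}$ yields
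$$\omega_k\,T(p^4u_k\mu^\top\mid k)\le Ce^{B/q}.$$

Apply Lemma 7 with $v=p^3\mu$, conditionally on each $k$, and sum over $k$:
$$T(p^3u_{k^-}\mu^\top)\le T\big(p^3\sqrt{A_{k^-}}\,\mu\,\mathbf 1_{A_{k^-}\ge1}\big)+Ce^{B/q}\sum_k\delta_k .$$
Since $A_{k^-}\le n\varepsilon^2$, the first term is at most $2e^{B/q}$, by Lemma 3 and (5). By (4) and Lemma 3 again, $T(\mathbf 1_{\Omega_0}u\mu^\top)\le Ce^{B/q}$.

The bound on the power follows from (2). It is at most $1/2$ when $\alpha\le e^{-B}/C$, which gives the bound on the risk. ∎

### 5.2. Proof of Theorem 2

Let $x$ be the smallest integer with $x>\mathcal I(c\mathcal A)$ and $\sum_{j\ge x}e^{-(p-1)^2j}\le1/2$. Choose a finite $\mathcal A'\subset\mathcal A$ with $\mathcal I(c\mathcal A')<x$, and write $\theta_j=p^7\sqrt{N_\varepsilon(j)}\,\mu$. We claim that some prior on $\mathcal A'$ satisfies
$$D(\theta_j)\le j\quad\text{for all integers }j\ge x.\tag{6}$$

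Suppose not, and put $w_j=e^{-p(p-1)j}$. By convexity, every prior has some $j\ge x$ with $D(p\theta_j)\ge p^2j$. Hence
$$J:=\sum_{j\ge x}\big(w_jT(p\theta_j)\big)^p\ge1.$$
The signals are uniformly bounded, so $J$ is a continuously differentiable function of the prior. Take a minimizer, and let $\varphi_j$ be the dual function of $p\theta_j$. At every pair of $\mathcal A'$, the first-order condition reads
$$\sum_jw_j^p\,T(p\theta_j)^{p-1}\varphi_j(p\theta_j)\ge J .$$
Here $T$ is computed under the minimizing prior and $\varphi_j$ is evaluated at the given pair.

Since $(w_jT(p\theta_j))^{p-1}\le J^{1/q}$, we get $\sum_jw_j\varphi_j(p\theta_j)\ge1$. By the choice of $x$, some $j$ has $\varphi_j(p\theta_j)\ge e^{(p-1)j}$. The test of level $e^{-j}$ given by Lemma 4 then has second kind error at most $e^{-(p-1)^2j}\le1/2$ at $p^2\theta_j=c\sqrt{N_\varepsilon(j)}\,\mu$. These tests show that $\mathcal I(c\mathcal A')\ge x$, a contradiction. This proves (6).

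The function $N_\varepsilon(y)$ is nondecreasing in both variables. So the two signals in (5) are $\prec\theta_{\lceil x+y\rceil}$ and $\prec\theta_x$ respectively. By Lemma 3, (5) holds with $B=x+C$, and Proposition 1 concludes. ∎

### 5.3. Proof of Theorem 3

We may take $\mathcal A$ finite. Lemma 1 gives the last assertion of the theorem, and also $n'\ge c^2n$. Choose the prior that minimizes $T(p^{-2}\sqrt{n'}\varepsilon\mu)$, and call the minimum $T_*$.

Let $S'$ be the number of shifted observations among $n'$. The statistic $\sqrt{n'}\bar X_{n'}$ has signal $S'\mu/\sqrt{n'}$. Suppose $T_*>1$. When $S'\ge n'\varepsilon/p$, Lemma 3 shows that the dual function is at least $T_*$ at $p^{-1}S'\mu/\sqrt{n'}$. Lemma 4 with $\alpha=1/T_*$ gives
$$\bar{\mathcal R}_{n'}(\mathcal A)\le2/T_*+q^2/n_0.\tag{7}$$
This also holds trivially if $T_*=1$.

For the same prior, let $F(a)=D(\sqrt a\,\mu\mathbf 1_{\varepsilon\ge\varepsilon_0})$ and $a_0=p^{-4}n'\varepsilon_0^2$. Lemma 3 gives $F(a_0)\le q\ln(2T_*)$, and Lemma 2 gives $F'\le pM^2/2$. Taking $r=cM$ in the definition of $N_{\varepsilon_0}$,
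$$p^{14}N_{\varepsilon_0}(y)\le a_0+\frac{2y}{p^4M^2}.$$
So the first condition of (5) holds with $B=q\ln(2T_*)$. The second follows from Lemma 3, because $p^7\sqrt n\le p^{-2}\sqrt{n'}$. Proposition 1 gives $\mathcal R_n(\mathcal A)\ge T_*^{-q}/C$, which we insert in (7). ∎

### 5.4. Proof of Theorem 4

For $\ell\ge0$, define
$$h(\ell)=\tfrac12\big(\ell-s\ln(1+\ell/s)\big)=\sup_{0\le z<1}\big\{\tfrac12\ell z+\tfrac s2(z+\ln(1-z))\big\}.$$
Since $U_\varepsilon$ is convex and nondecreasing, $U_\varepsilon(b)=\sup_{a\ge0}\{ab/2-V_\varepsilon(a)\}$. Exchanging suprema gives
$$\Gamma_\varepsilon(r)+\ln m=\sup_{a\ge0}\{h(ar^2)-V_\varepsilon(a)\}.\tag{8}$$

Let $v$ be uniform on the unit sphere of $\mathbb R^s$, and let $Y=\sqrt\ell\,v+\xi$. By symmetry, $\mathbb E[v\mid Y]$ is parallel to $Y$. Hence
$$\mathbb E\|\mathbb E[v\mid Y]\|^2\le\mathbb E\frac{\langle v,Y\rangle^2}{\|Y\|^2}=\mathbb E\frac{1+2P}{s+2P}\le\frac{1+\ell}{s+\ell}.$$
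Here $P$ is Poisson with mean $\ell/2$. We used the Poisson representation of the noncentral chi-squared law, then Jensen's inequality.

The last bound is at most 1, and at most $2p^2h'(\ell)$ for $\ell\ge1/(p^2-1)$. So (12) gives $\mathrm{KL}(\sqrt\ell\,v)\le p^2h(\ell)+C\le h(p^2\ell)+C$. The dual function of $\sqrt\ell\,v$ is constant on the support of this signal. Lemma 4 therefore gives
$$D(\sqrt\ell\,v)\le\mathrm{KL}(p\sqrt\ell\,v)+\ln2\le h(p^4\ell)+C.$$

Now let $\mu$ equal $rv$ on a uniformly chosen block and $0$ elsewhere. The likelihood ratio of any multiple of $\mu$ is an average $L=m^{-1}\sum_lL_l$ of i.i.d. terms. By subadditivity of $t\mapsto t^{p-1}$ and Jensen's inequality,
$$\mathbb EL^p=\mathbb E[L_1L^{p-1}]\le m^{1-p}\,\mathbb EL_1^p+1.\tag{9}$$
Combining these bounds with (3) and (8),
$$D\big(p^7\sqrt{N_\varepsilon(y)}\,\mu\big)\le\big(h(c^2r^2N_\varepsilon(y))-\ln m\big)_++C\le y+\Gamma_\varepsilon(cr)_++C.$$
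Since $N_\varepsilon(0)=n\varepsilon^2$, both conditions of (5) hold, and Proposition 1 concludes. ∎

## 6. Proof of Theorems 5 and 6 and of Corollary 1

### 6.1. Proof of Theorem 5

We may assume that $\mathcal A$ is finite and that $x=\mathcal I(\mathcal A)\ge C$. Assign to each pair an integer $j\ge x$ as in the definition of the index. We first prove that every prior on $\mathcal A$ satisfies
$$T(p^2u_{k^+}\mu^\top)\ge e^{x/C}.\tag{10}$$

Some value $j$ has prior probability at least $j^{-2}$. Condition on it, and let $T_j$ be the resulting left side of (10). Let $\omega_k$ be the conditional probability that $k^+=k$. Applying (2) to $\psi_j$, we have, for any further event $\Omega$ concerning the pair,
$$T\big(\sqrt{N_\varepsilon(j)}\,\mu\mid\Omega\big)\ge e^{j/q}/2.\tag{11}$$

Fix $k$, and put $a=N_{k/n}(j)\ge N_\varepsilon(j)$. By (11) and Lemma 3, $D(\sqrt a\,\mu\mid k)\ge j-C$. Use the lower bound of Lemma 5 at $t=p^2$, evaluating the supremum in $\Lambda(p)$ at $pa$. With convexity, Lemma 6 and (3), we obtain
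$$D(pu_k\mu^\top\mid k)\ge p(j-C)-V_{k/n}(a)\ge(p-1)j-C.$$
Thus $T(pu_k\mu^\top\mid k)\ge Y_j:=e^{(p-1)j/q}/C$, and $Y_j\ge2$ because $x$ is large. We distinguish three ranges of $k$.

- **$A_k<1$.** Lemma 7 and (2) give $\omega_k(Y_j-1)\le\delta_kT_j$. The total mass of this range is at most $CT_j/Y_j$.
- **$1\le A_k\le j^2$.** There are at most $Cj$ such values, and (2) gives $\omega_k\le T_j/Y_j$ for each.
- **$A_k>j^2$.** Lemma 1 gives $N_\varepsilon(j)\le pA_k+2j/\ln p\le p^4A_k$. The normalized row average has signal $p^2\sqrt{A_k}\,\mu$. By data processing, Lemma 3, (11) and (2), the total mass of this range is at most $4e^{-j/q}T_j$.

The masses sum to 1, so $T_j\ge Y_j/(Cj)$. Removing the conditioning on $j$ costs a factor $j^2$, and (10) follows.

Now take the prior that minimizes the left side of (10), with minimum $T_*$ and dual function $\varphi$. By Lemma 3, $\varphi(p^2u_{k^+}\mu^\top)\ge T_*$ at every pair. By (4) and Lemma 3, $\varphi(p^8u\mu^\top)\ge T_*$ on $\Omega_0$. The test of Lemma 4 with $\alpha=1/T_*$ has second kind error at most $1/T_*$ at each such matrix $cu\mu^\top$. Its risk on $c\mathcal A$ is at most $2/T_*+q^2/n_0$. ∎

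### 6.2. Proof of Theorem 6

We may assume $x\ge C$. Define $\ell_j$ by $h(\ell_j)=j+\ln m$, and let $\psi_j$ reject when some block has squared norm at least $s+\ell_j$. The Chernoff bound $\mathbb P(\chi^2_s\ge s+\ell)\le e^{-h(\ell)}$ shows that $\psi_j$ has level $e^{-j}$.

Consider a pair with $\|\mu\|_{(s)}=\sqrt c\,r$ and $\Gamma_\varepsilon(r)\ge x$. By (8), some $a$ satisfies $h(ar^2)-\ln m\ge V_\varepsilon(a)+x-1$. Set $j=\lfloor V_\varepsilon(a)+x-1\rfloor$. Then $j\ge x-2$ and, by (3), $N_\varepsilon(j)\ge a$. So one block of $\sqrt{N_\varepsilon(j)}\,\mu$ has squared norm $\ell\ge c\ell_j$.

By Chebyshev's inequality, the second kind error of $\psi_j$ is at most $C(2s+4\ell)/\ell^2$. Since $j\le h(\ell)\le\min(\ell/2,\ell^2/(4s))$, this is at most $C/j\le1/2$. These pairs therefore form a class of index at least $x-2$. Apply Theorem 5 with $\sqrt c$ in place of $c$. ∎

### 6.3. Proof of Corollary 1

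Choose $\gamma<\gamma'<\gamma(M)$. Take $\varepsilon=n^{-1/4}$ and $d=\lceil\exp(\gamma'n\varepsilon^2M^2/2)\rceil$. Let $\mathcal A_n=\{(\varepsilon,Me_l):l\le d\}$, where $(e_l)$ is the canonical basis.

By Lemma 1, $nK(\varepsilon,M/c^2)-\ln d\to\infty$ when $c$ is close to 1. So (1) and Theorem 6 give $\mathcal R_n(\mathcal A_n)\to0$.

Take $c$ so close to 1 that also $p^3\gamma\le\gamma'$. Let $n'=\lfloor\gamma n\rfloor$, and draw $l$ uniformly. With probability tending to 1, the number of shifted observations is at most $pn'\varepsilon$. Given such a number, $\sqrt{n'}\bar X_{n'}$ has signal $\sqrt\ell\,e_l$ with $p\ell\le2\ln d$. By (9),
$$T(\sqrt\ell\,e_l)^p\le1+d^{1-p}e^{p(p-1)\ell/2}\le2.$$
By (2), a test of level $\alpha$ based on the mean has average power at most $2\alpha^{1/q}+o(1)$. ∎

## Appendix A. Properties of Gaussian likelihood ratios

Let $\mathrm{KL}(\theta)$ be the Kullback–Leibler divergence of $\theta+\xi$ with respect to $\xi$. Rényi divergences satisfy the data processing inequality and increase with their order (van Erven and Harremoës, 2014). In particular, with $\theta'$ an independent copy of $\theta$,
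$$\mathrm{KL}(\theta)\le D(\theta)\le\ln\mathbb Ee^{\langle\theta,\theta'\rangle}.$$
The identity of Guo, Shamai and Verdú (2005) can be written
$$\frac d{db}\mathrm{KL}(\sqrt b\,\theta)=\frac12\,\mathbb E\big\|\mathbb E[\theta\mid\sqrt b\,\theta+\xi]\big\|^2,\tag{12}$$
and its right side is nondecreasing in $b$.

**Lemma 1.** *The function $U_\varepsilon$ is convex, $K$ is nondecreasing in $\varepsilon$, and*
$$\varepsilon^2r^2\le2K(\varepsilon,r)\le\min\big(\varepsilon r^2,\ \varepsilon^2(e^{r^2}-1)\big).$$
*For fixed $r$, $2K(\varepsilon,r)/\varepsilon^2\to e^{r^2}-1$ as $\varepsilon\to0$. Moreover, $N_\varepsilon(0)=n\varepsilon^2$ and $N_\varepsilon(y)\le\min(n\varepsilon,\ pn\varepsilon^2+2y/\ln p)$.*

*Proof.* Apply (12) to a Bernoulli variable. This gives convexity, the bounds $\varepsilon^2\le2U_\varepsilon'/n\le\varepsilon$, and
$$\frac2nU_\varepsilon'(b)=\varepsilon^2\,\mathbb E\frac{Y}{1-\varepsilon+\varepsilon Y},\qquad Y=e^{b/2+\sqrt b\,\xi}.$$
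The expectation is at most $e^b$ by Jensen's inequality, and tends to $e^b$ as $\varepsilon\to0$. Integrate in $b$. Monotonicity in $\varepsilon$ holds because $K$ is nonnegative, convex in $\varepsilon$ and zero at $\varepsilon=0$. For the claims on $N_\varepsilon$, take $r\to0$, $r\to\infty$ and $r^2=\ln p$. ∎

Put $\kappa=p(p-1)/2$ and $\lambda=(p-1)/(3-p)$. For a signal made of blocks $\theta_i$, and for $t_i\ge0$, let $L=L[(\sqrt{t_i}\theta_i)_i]$ and $Z(t)=\mathbb EL^p$. Write $\langle\cdot\rangle$ for posterior expectation.

**Lemma 2.** *The function $Z$ is twice continuously differentiable, $\ln Z$ is jointly convex, and*
$$\partial_iZ=\kappa\,\mathbb E\big[L^p\|\langle\theta_i\rangle\|^2\big],\qquad \partial_i\partial_jZ\ge\lambda\kappa\,\mathbb E\big[L^p\|\langle\theta_i\otimes\theta_j\rangle\|^2\big].$$

*Proof.* Realize $\sqrt{t_i}\,\xi_i$ as independent Brownian motions $B_i(t_i)$. Let $\hat\theta$ and $\Sigma$ be the posterior mean and covariance, and put $O=\hat\theta_i\otimes\hat\theta_j$. As $t_j$ varies,
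$$dL=L\,\hat\theta_j\cdot dB_j,\qquad d\hat\theta_i=\Sigma_{ij}(dB_j-\hat\theta_j\,dt_j).$$
Since the signal is bounded, all stochastic integrals below are martingales. Itô's formula gives the first identity and then $\partial_i\partial_jZ=\kappa\,\mathbb E[L^p\mathcal Q]$, where
$$\mathcal Q=\|\Sigma_{ij}\|^2+2(p-1)\,\Sigma_{ij}\cdot O+\kappa\|O\|^2=\|\Sigma_{ij}+(p-1)O\|^2+\tfrac{(p-1)(2-p)}2\|O\|^2 .$$
Now $\langle\theta_i\otimes\theta_j\rangle=(\Sigma_{ij}+(p-1)O)+(2-p)O$. By Cauchy–Schwarz, its squared norm is at most $\big(1+\frac{2(2-p)}{p-1}\big)\mathcal Q=\mathcal Q/\lambda$.

Finally, fix a direction $(\eta_i)$, and let $E$ be the block diagonal matrix with blocks $\eta_iI$. Under the law with density $L^p/Z$, the second derivative of $\ln Z$ in this direction equals
$$\kappa\,\mathbb E\big[\|\Sigma^{1/2}E\Sigma^{1/2}\|^2+2(p-1)\|\Sigma^{1/2}E\hat\theta\|^2\big]+\kappa^2\operatorname{Var}(\hat\theta^\top E\hat\theta)\ge0.\qquad∎$$

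For a signal $\theta$, let $\Phi=(L[\theta]/T(\theta))^{p-1}$, so that $\|\Phi\|_q=1$. The *dual function* of $\theta$ is $\varphi(\vartheta)=\mathbb E\Phi(\vartheta+\xi)$. It satisfies $\mathbb E\varphi(\theta)=T(\theta)$. By Hölder's inequality, $\mathbb E\varphi(\theta')\le T(\theta')$ for every signal $\theta'$.

**Lemma 3.** *Suppose that the law of $\theta$ is invariant under row permutations.*

1. *If $\vartheta'\prec\vartheta$, then $\varphi(\vartheta')\le\max(1,\varphi(\vartheta))$.*
2. *If $\theta\prec\theta'$ almost surely, then $T(\theta)\le2T(\theta')$.*
3. *If $\theta$ minimizes $T$ among the invariant laws on a finite union of orbits, then $\varphi\ge T(\theta)$ on this union.*

*Proof.* The ratio $L[\theta]$ is log-convex and invariant. So $\varphi$ is convex and invariant, and $\varphi(0)\le1$. This proves the first claim. The second follows from $T(\theta)=\mathbb E\varphi(\theta)\le1+\mathbb E\varphi(\theta')\le1+T(\theta')$. The third is the first-order condition for moving mass towards one orbit. ∎

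**Lemma 4.** *Let $\varphi$ be a dual function and let $0<\alpha\le1$. There is a test of level $\alpha$ whose second kind error at the mean $p\vartheta$ is at most $\alpha^{1-p}\varphi(\vartheta)^{-p}$, for every $\vartheta$. Moreover, every signal $\theta'$ satisfies $\mathrm{KL}(p\theta')\ge q\,\mathbb E(\ln\varphi(\theta'))_+-\ln2$.*

*Proof.* Let $P_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,\xi)$. Borell's (1982) reverse hypercontractive inequality states that $\|P_\rho f\|_{a}\ge\|f\|_{b}$ for $f\ge0$, $a<b<1$ and $0\le\rho\le\sqrt{(1-b)/(1-a)}$.

Put $g=P_{1/p}(\Phi^q)$, so that $\mathbb Eg(\xi)=1$. Taking $f=\Phi^q(\vartheta+\cdot)$, $a=1-p$ and $b=1/q$ gives
$$\mathbb E\,g(p\vartheta+\xi)^{1-p}\le\varphi(\vartheta)^{-p}.$$
By Markov's inequality, the test $\mathbf 1\{g\ge1/\alpha\}$ has the stated errors. By Jensen's inequality, $\mathbb E\ln g(p\vartheta+\xi)\ge q\ln\varphi(\vartheta)$. The last claim follows from the variational formula for KL, applied to $\ln(1+g)$. ∎

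## Appendix B. Rank-one signals

Let $u$ and $v$ be independent bounded random vectors. Set $F(a)=D(\sqrt a\,v)$, $G(b)=D(\sqrt b\,u)$, and
$$\Lambda(t)=\sup_{a\ge0}\inf_{b\ge0}\Big\{F(a)+G(b)-\frac{ab}{2t}\Big\}.$$
Let $Z(t,a,b)$ be the function of Lemma 2 for the three blocks $(uv^\top,v,u)$. Subscripts $t,a,b$ denote partial derivatives. That lemma gives
$$\lambda Z_t\le Z_{ab}.\tag{13}$$

**Lemma 5.** *For all $t>0$,*
$$\Lambda(t/p)\le D(\sqrt t\,uv^\top)\le\Lambda(p^2t)+\frac4{(p-1)^2}.$$

*Proof of the lower bound.* At $t=0$ the posterior factorizes. There, the convex function $(\ln Z)/(p-1)$ has value $F(a)+G(b)$ and $t$-derivative $\frac2pF'(a)G'(b)$. Its tangent plane at $(0,a,b)$ gives
$$D(\sqrt t\,uv^\top)\ge F(a)+G(b)-bG'(b)+F'(a)\Big(\frac{2t}pG'(b)-a\Big).$$
Fix $a$ and put $\beta=pa/(2t)$. We must bound the left side below by $F(a)+\inf_b\{G(b)-\beta b\}$.

If $\beta\le G'(0)$, take $b=0$. If $G'(b)=\beta$ for some $b$, take this $b$. If $\beta>\sup G'$, the infimum is $-\infty$. The remaining case follows by letting $a'\uparrow a$.

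*Proof of the upper bound.* By rescaling $v$, we may take $t=1/p$.

**Step 1: a pair of conjugate functions.** Let $\delta>0$ and $\zeta=p(3-p)\le2p$. Define
$$Q(b)=\zeta\,(G(b)+\delta b^2),\qquad Q^*(a)=\sup_{b\ge0}\{ab-Q(b)\}.$$
Both functions are convex, nondecreasing, continuously differentiable and zero at 0. They grow quadratically, since $G'$ is bounded. The maximizer is $Q^{*\prime}(a)$, so monotonicity of $Q'$ gives
$$(Q^{*\prime}(a)-b)\,(Q'(b)-a)\le0\qquad(a,b\ge0).\tag{14}$$

Fix $a$, and let $b=Q^{*\prime}(a)$ and $a'=a-2\zeta\delta b$. The first-order condition shows that $a'\ge0$ and that $b$ minimizes $G(b)-a'b/\zeta$. Hence $F(a')+G(b)-a'b/\zeta\le\Lambda(\zeta/2)\le\Lambda(p)$. It follows that
$$F(a)-\frac{Q^*(a)}\zeta\le\Lambda(p)+2\zeta\delta b\sup F'-\delta b^2\le B:=\Lambda(p)+\delta(\zeta\sup F')^2.\tag{15}$$

**Step 2: a weighted interpolation.** For $0\le\tau\le1/p$, put $\sigma=1-\tau$ and
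$$Y(a,b)=Z(\tau,\sigma a,\sigma b),\quad W=Q^*(a)+Q(b)-\tau ab,\quad w=e^{-\lambda W},\quad \Xi(\tau)=\iint_{\mathbb R_+^2}Yw .$$
We have $W\ge\sigma(Q^*+Q)$, whereas $Y$ and its derivatives grow at most exponentially. This justifies differentiation under the integral and removes all boundary terms at infinity. By (13),
$$\Xi'(\tau)\le\iint\Big[\frac{Y_{ab}}{\lambda\sigma^2}-\frac{aY_a+bY_b}\sigma+\lambda abY\Big]w.$$

Two integrations by parts give
$$\iint Y_{ab}w=-\int (Y_bw)(0,b)\,db+\int(Yw_a)(a,0)\,da+\iint Yw_{ab}.$$
Both boundary terms are nonpositive, because $Y_b\ge0$ and $w_a(a,0)\le0$. Moreover, $w_{ab}=(\lambda^2W_aW_b+\lambda\tau)w$. Also $-\iint aY_aw=\iint Y(1-\lambda aW_a)w$, and likewise in $b$. Collecting terms,
$$\Xi'(\tau)\le\iint Yw\Big[\frac\lambda{\sigma^2}(W_a-\sigma b)(W_b-\sigma a)+\frac\tau{\sigma^2}+\frac2\sigma\Big].$$
The product $(W_a-\sigma b)(W_b-\sigma a)$ is the left side of (14), so it is nonpositive. Integrating the remaining differential inequality gives $\Xi(1/p)\le qe^{q-1}\,\Xi(0)$.

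**Step 3: the endpoints.** Let $I=\int_0^\infty e^{-\lambda Q^*}\int_0^\infty e^{-\lambda Q}$. Since $Z$ is nondecreasing, $\Xi(1/p)\ge Z(1/p,0,0)\,I$.

At the other end, $Z(0,a,b)=e^{(p-1)(F(a)+G(b))}$ and $(p-1)/\zeta=\lambda/p$. By (15) and $G\le Q/\zeta$,
$$\Xi(0)\le e^{(p-1)B}\int_0^\infty e^{-\lambda Q^*/q}\int_0^\infty e^{-\lambda Q/q}\le q^2e^{(p-1)B}I.$$
The last step uses $Q(b)/q\ge Q(b/q)$, and the same inequality for $Q^*$. Therefore
$$\ln Z(1/p,0,0)\le(p-1)B+q-1+3\ln q\le(p-1)B+\frac4{p-1}.$$
Divide by $p-1$ and let $\delta\to0$. ∎

**Lemma 6.** *Let $G_k(b)=D(\sqrt b\,u_k)$. Then $G_k\ge U_{k/n}$. If a binomial $(n,\varepsilon)$ variable is at least $k$ with probability at least $p^{-2}$, then $G_k(b)\le U_\varepsilon(p^4b)+C$.*

*Proof.* The first bound holds because $D\ge\mathrm{KL}$, and KL with respect to a product measure is at least the sum of the marginal divergences.

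The dual function of $\sqrt b\,u_k$ is symmetric and nondecreasing in each coordinate. So $q\ln\varphi(\sqrt b\,u)\ge G_k(b)$ for every binary $u$ with at least $k$ ones. Lemma 4, applied to $\theta'=\sqrt b\,u$ with i.i.d. Bernoulli$(\varepsilon)$ entries, gives $U_\varepsilon(p^2b)\ge p^{-2}G_k(b)-\ln2$. Convexity of $U_\varepsilon$ concludes. ∎

The last lemma is what allows us to treat all proportions at once.

**Lemma 7.** *Let $v$ be bounded and independent of $u_k$, and let $L=L[u_kv^\top]$. Set $\bar L=1$ if $A_k<1$, and $\bar L=L[\sqrt{A_k}\,v](\sqrt n\bar X_n)$ otherwise. Then*
$$\|L-\bar L\|_p\le\delta_k\,T(pu_kv^\top),\qquad\delta_k=C\min(A_k,1/A_k)^{1/C}.$$

*Proof.* Write $A=A_k$, $T_+=T(pu_kv^\top)$ and $\Delta=\mathbb EL^p-\mathbb E\bar L^p$. In both cases, $\bar L$ is a conditional expectation of $L$. Taylor's formula gives $\Delta\ge\kappa\,\mathbb E[(L-\bar L)^2(L+\bar L)^{p-2}]$. By Hölder's inequality,
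$$\|L-\bar L\|_p^2\le\kappa^{-1}\Delta\,(2T_+)^{2-p}.$$
It thus suffices to show $\Delta\le C\min(A,1/A)^{1/C}T_+^p$. We use the bound
$$\ln\mathbb Ee^{b\langle u_k,u_k'\rangle}\le A(e^b-1).\tag{16}$$
It holds because a hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963).

*Case $A<1$.* Consider $Z$ for the pair $(u_k,v)$. The entries of $u_k$ equal their squares, so $(u_kv^\top)\otimes u_k$ contains all the entries of $u_kv^\top$. Lemma 2 then gives $Z_{tb}\ge\lambda Z_t$. Together with log-convexity, this yields
$$\Delta=\int_0^1Z_t(t,0,0)\,dt\le e^{-\lambda b}Z(1,0,b)\le e^{-\lambda b}Z(p,0,0)^{1/p}Z(0,0,qb)^{1/q}.$$
Take $qb=\ln(1/A)$. By (16), $\Delta\le CA^{\lambda/q}T_+^p$.

*Case $A\ge1$.* Consider $Z$ for the pair $(u_k-\frac kn\mathbf 1,v)$. Separating the row average from the centered rows shows that $T(\sqrt t\,u_kv^\top)^p=Z(t,tA,0)$ and $\Delta=Z(1,A,0)-Z(0,A,0)$.

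All second derivatives of $Z$ are nonnegative. For $a\ge A$ and $b\ge0$, (13) therefore gives $\lambda\Delta\le\lambda Z_t(1,a,b)\le Z_{ab}(1,a,b)$. Integrate over $[A,pA]\times[0,A^{-1/2}]$ and use log-convexity:
$$\lambda(p-1)\sqrt A\,\Delta\le Z(1,pA,A^{-1/2})\le Z(p,p^2A,0)^{1/p}Z(0,0,qA^{-1/2})^{1/q}.$$
The first factor on the right is at most $T_+^p$. Centering subtracts $A$ from the inner product in (16). So the second factor is at most $\exp(A(e^b-1-b))\le C$, where $b=qA^{-1/2}$. Hence $\Delta\le CA^{-1/2}T_+^p$. ∎
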